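# The Effective Dimension of the Co-Sparse Analysis Model: Denoising Limits for Every Dictionary under Random Co-Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the co-sparse analysis model, a signal lies in a subspace of small dimension $r$ cut out by rows of a dictionary $\boldsymbol\Omega\in\mathbb R^{p\times d}$. An oracle that knows this subspace has denoising error $r\sigma^2$. We determine, for every dictionary, how close an estimator can come to the oracle when the signal is Gaussian on the null space of a random independent set of rows, drawn uniformly or determinantally. The answer is an explicit *effective dimension* $k$. The optimal error divided by $\sigma^2$, at its worst noise level, equals $k$ up to factors logarithmic in $d$ and in $1/\alpha$, where $\alpha$ is a median version of the ROPP constant. The upper bound is attained by exhaustive synthesis pursuit over a single basis, so by this criterion redundancy gains only logarithmic factors. When the dictionary, weighted by the sampling probabilities, is a well-conditioned frame, soft thresholding matches up to logarithms any power-law error bound that another estimator achieves. For determinantal co-supports and an arbitrary dictionary, a convex program has vanishing relative error once $r/\sigma^2\gg k\log(p+d)$.

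## I. Introduction

The usefulness of a signal model can be measured by the amount of noise that it removes. For the synthesis model this is well understood. A combination of $s$ atoms can be estimated in white Gaussian noise with error $s\sigma^2$ times a logarithm, whatever the dictionary [1], [2]. Not knowing the support therefore costs little.

The analysis model [3], [4] describes a signal by the rows of $\boldsymbol\Omega$ that are orthogonal to it. It offers two measures of complexity: the dimension $r$ of the signal's subspace, and the number $p-\ell$ of nonzero analysis coefficients. For a redundant dictionary these can be far apart.

Peleg and Elad [5] asked which properties of $\boldsymbol\Omega$ make estimation possible. They studied exact co-support recovery by one algorithm and identified two properties: linear dependencies among the rows, and the Restricted Orthogonal Projection Property (ROPP). They left the denoising error open. Giryes, Plan and Vershynin [6] later showed, for two particular dictionaries, that $r$ does not govern stable recovery.

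The main goal of this paper is to answer the question for all dictionaries and all estimators, under the random signal model of [5]. When all rows are equally likely to be drawn, the governing quantity is
$$k=r+\frac{d-r}{p}\,\mathrm E(p-\ell).$$
It is essentially $r$ plus the number of nonzero coefficients divided by the redundancy. We prove the following.

1. For every dictionary, the optimal normalized error at its worst noise level equals $k$ up to logarithms. The ROPP enters only inside a logarithm, and one synthesis basis attains the upper bound (Theorem 1).
2. An information bound that does not involve the ROPP holds at every noise level (Theorem 2). For well-conditioned weighted frames, it shows that soft thresholding attains the best power-law error bounds up to logarithms (Theorem 3).
3. For determinantal co-supports, a polynomial-time estimator has an error bound in terms of $k$, with no assumption on conditioning (Theorem 4).

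The lower bounds are the main contribution. They rest on the log-concavity of the generating polynomial of a matroid, which handles arbitrary patterns of linear dependencies.

This paper is organized as follows. Section II presents the signal model and the effective dimension, and Section III describes the estimators. Section IV proves the results and applies them to the three dictionaries of [5]. Section V discusses earlier work, and Section VI concludes.

## II. The Analysis Model and Its Effective Dimension

### A. Random Co-Sparse Signals

Throughout, $d\ge2$, the rows $\mathbf w_j^T$ of $\boldsymbol\Omega$ have unit norm, and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $Q$ is the Gaussian tail function.

Let $J$ be a random set of linearly independent rows, and let $\mathbf P_J=\mathbf I-\boldsymbol\Omega_J^\dagger\boldsymbol\Omega_J$. The signal and its noisy version are
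$$\mathbf x=\mathbf P_J\mathbf u,\qquad \mathbf y=\mathbf x+\sigma\mathbf e,$$
where $\mathbf u,\mathbf e\sim N(0,\mathbf I)$ and $J,\mathbf u,\mathbf e$ are independent. Almost surely the co-support of $\mathbf x$ is $\Lambda=\{j:\mathbf P_J\mathbf w_j=0\}$, and its co-sparsity is $\ell=|\Lambda|$. We write
$$r=d-\mathrm E|J|=\mathrm E\|\mathbf x\|_2^2,\qquad q_j=\Pr\{j\in J\},$$
and assume $r\ge1$. Note that $\sum_jq_j=d-r$.

We consider two distributions for $J$.

- In the **uniform model**, $J$ is uniform among the independent sets of size $d-r$. This is the signal model of [5], with its random choice of rows taken to be uniform.
- In the **determinantal model**, we fix weights $\lambda_j>0$ and set
$$\Pr\{J\}=\frac{\det(\boldsymbol\Omega_J\boldsymbol\Omega_J^T)\prod_{j\in J}\lambda_j}{\det\mathbf M},\qquad \mathbf M=\mathbf I+\sum_j\lambda_j\mathbf w_j\mathbf w_j^T. \tag{1}$$
These probabilities sum to one by the Cauchy–Binet formula.

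Apart from Theorem 4, our general results use only the following property.

**Definition 1.** The distribution of $J$ is *admissible* if, for all $a_1,\dots,a_p\ge0$,
$$\mathrm E\prod_{j\in J}a_j\le\exp\Big\{\sum_jq_j(a_j-1)\Big\}. \tag{2}$$

**Lemma 1.** *For every dictionary, the uniform and determinantal models are admissible.*

*Proof.* Let $g(\mathbf a)$ be the left-hand side of (2). The independent sets of a fixed size are the bases of a matroid. For any matroid, the sum of $\prod_{j\in J}a_j$ over its bases $J$ is log-concave on the positive orthant [7], [8]. Hence $\log g$ is concave in the uniform model.

In the determinantal model, $g(\mathbf a)=\det(\mathbf I+\sum_ja_j\lambda_j\mathbf w_j\mathbf w_j^T)/\det\mathbf M$, so $\log g$ is again concave.

In both cases $\log g(\mathbf 1)=0$ and $\partial_j\log g(\mathbf 1)=q_j$. Thus (2) says that $\log g$ lies below its tangent plane at $\mathbf 1$. Zero values of $a_j$ follow by continuity. ∎

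### B. Two Properties of the Dictionary

**Definition 2.** The *effective dimension* is
$$k=r+\sum_jq_j\Pr\{j\notin\Lambda\}. \tag{3}$$

Thus $k-r$ is the expected number of rows, in an independent copy of $J$, that are not orthogonal to $\mathbf x$. Clearly $r\le k\le d$. In the uniform model, $k$ depends only on $r$ and on which sets of rows are dependent.

**Definition 3.** The *median ROPP constant* is the largest $\alpha\in(0,1]$ such that
$$\sum_jq_j\Pr\{\|\mathbf P_J\mathbf w_j\|_2\ge\alpha\}\ge\frac{k-r}{2}. \tag{4}$$

The ROPP constant $\alpha_r$ of [5] is the smallest nonzero value of $\|\mathbf P_J\mathbf w_j\|_2$ over independent sets of size $d-r$. In the uniform model we therefore have $\alpha\ge\alpha_r$, and our bounds remain valid with $\alpha_r$ in place of $\alpha$. The median is preferable because a few bad co-supports cannot ruin it.

## III. Analysis Denoising

### A. The Optimal Error

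An estimator may depend on $\boldsymbol\Omega$, on $\sigma$ and on the distribution of $J$. The smallest possible error and the *noise sensitivity* are
$$\mathrm{mmse}(\sigma)=\mathrm E\|\mathbf x-\mathrm E[\mathbf x|\mathbf y]\|_2^2,\qquad S=\sup_{\sigma>0}\frac{\mathrm{mmse}(\sigma)}{\sigma^2}.$$
The best SNR improvement that can be guaranteed at all noise levels is $10\log_{10}(d/S)$ dB. Even when $J$ is known, the optimal error is $r\sigma^2/(1+\sigma^2)$. Hence $r\le S\le d$.

Let $\mathcal I(\sigma)=I(\mathbf x;\mathbf y)$ be the mutual information. The I-MMSE identity [9] states that
$$\mathcal I(\sigma)=\int_\sigma^\infty\mathrm{mmse}(s)\,\frac{ds}{s^3}. \tag{5}$$
Since $\mathrm{mmse}$ is nondecreasing and at most $r$, for all $\sigma,s>0$ we have
$$\frac{\mathrm{mmse}(\sigma)}{2\sigma^2}\le\mathcal I(\sigma)\le\frac{\mathrm{mmse}(s)}{2\sigma^2}+\frac r{2s^2}. \tag{6}$$

### B. Three Estimators

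*Exhaustive synthesis pursuit.* For $\mathbf D\in\mathbb R^{d\times N}$, put $\phi(s)=s\log(eN/s)$ and $\phi(0)=0$. Let $\hat{\mathbf x}=\mathbf D\hat{\boldsymbol\gamma}$, where $\hat{\boldsymbol\gamma}$ minimizes $\|\mathbf y-\mathbf D\boldsymbol\gamma\|_2^2+C_0\sigma^2\phi(\|\boldsymbol\gamma\|_0)$. For a suitable absolute constant $C_0$, every $\mathbf D$ and every fixed $\mathbf x=\mathbf D\boldsymbol\gamma$, we have [2]
$$\mathrm E\|\hat{\mathbf x}-\mathbf x\|_2^2\le C\sigma^2\big(1+\phi(\|\boldsymbol\gamma\|_0)\big). \tag{7}$$

*Soft thresholding.* Let $A$ and $B$ be the smallest and largest eigenvalues of
$$\mathbf G=\sum_jq_j\mathbf w_j\mathbf w_j^T.$$
When the $q_j$ are equal, $B/A$ is the usual ratio of frame bounds. If $A>0$, define
$$\hat{\mathbf x}_{\rm T}=\mathbf G^{-1}\sum_jq_j\,\eta(\mathbf w_j^T\mathbf y)\,\mathbf w_j,\qquad \eta(z)=\mathrm{sign}(z)\big(|z|-\sigma\sqrt{2\log d}\big)_+ . \tag{8}$$
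Unlike the thresholding algorithm of [5], this estimator does not project onto a co-sparse subspace.

*Preconditioned basis pursuit.* In the determinantal model, let $\boldsymbol\Psi$ have the following $p+d$ unit columns: an orthonormal eigenbasis of $\mathbf M$, and the normalized vectors $\mathbf M^{-1}\mathbf w_j$. Define $\hat{\mathbf x}_{\rm P}=\boldsymbol\Psi\hat{\boldsymbol\gamma}$, where
$$\hat{\boldsymbol\gamma}\in\arg\min_{\boldsymbol\gamma}\ \tfrac12\|\mathbf y-\boldsymbol\Psi\boldsymbol\gamma\|_2^2+t\|\boldsymbol\gamma\|_1,\qquad t=\sigma\sqrt{6\log(p+d)}. \tag{9}$$

## IV. Theoretical Study of Analysis Denoising

We first characterize the noise sensitivity of an arbitrary dictionary. We then study the two efficient estimators, and finally interpret the results in terms of dictionary properties.

### A. The Noise Sensitivity of an Arbitrary Dictionary

All our lower bounds come from one inequality. It allows tests on individual rows to be added up, however strongly the rows are correlated.

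**Lemma 2.** *Let $J$ be admissible, let $Y$ be any observation, and let $f_1,\dots,f_p$ be bounded functions of $Y$. Then*
$$I(J;Y)\ge\mathrm E\sum_{j\in J}f_j(Y)-\sum_jq_j\,\mathrm E\big(e^{f_j(Y)}-1\big). \tag{10}$$

*Proof.* Put $F(J,Y)=\sum_{j\in J}f_j(Y)-\sum_jq_j(e^{f_j(Y)}-1)$, and let $J'$ be a copy of $J$ independent of $Y$. The Donsker–Varadhan inequality gives
$$I(J;Y)\ge\mathrm EF(J,Y)-\log\mathrm Ee^{F(J',Y)}.$$
Applying (2) for each fixed $Y$ gives $\mathrm Ee^{F(J',Y)}\le1$. ∎

**Lemma 3.** *Let $J$ be admissible and let $\sigma_0=\alpha/\sqrt{8\log d}$. Then $\mathcal I(\sigma_0)\ge(k-r)/6-1$.*

*Proof.* Take $Y=\mathbf y$ at noise level $\sigma_0$. Let $f_j=-1$ if $|\mathbf w_j^T\mathbf y|>\alpha/2$, and $f_j=0$ otherwise.

Given $J$, a row $j\in J$ sees only noise. It exceeds the threshold with probability $2Q(\sqrt{2\log d})\le1/d$. The first term of (10) is therefore at least $-1$.

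Given $J$ with $\|\mathbf P_J\mathbf w_j\|_2\ge\alpha$, the variable $\mathbf w_j^T\mathbf y$ is a centered Gaussian with standard deviation at least $\alpha$. It exceeds the threshold with probability at least $2Q(1/2)>0.6$. By (4), the second term of (10) contributes at least
$$(1-e^{-1})\cdot0.6\cdot\frac{k-r}2\ge\frac{k-r}6.$$
Finally, $I(J;\mathbf y)\le I(\mathbf x;\mathbf y)$ by data processing. ∎

**Theorem 1.** *Let $\boldsymbol\Omega$ be any dictionary, let $J$ be admissible, and put $L=10+3\log(8\alpha^{-2}\log d)$. Then*
$$\frac kL\le S\le C\,k\log\frac{ed}k. \tag{11}$$
*Moreover, there is an invertible $d\times d$ matrix $\mathbf T$, consisting of rows of $\boldsymbol\Omega$ and an orthonormal basis of their null space, such that $\mathrm E\|\mathbf T\mathbf x\|_0\le k$. Exhaustive synthesis pursuit with $\mathbf D=\mathbf T^{-1}$ has error at most $C\sigma^2k\log(ed/k)$ for every $\sigma$.*

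Before the proof, we note what this says about the two sparsity models. Suppose $\alpha$ is at least an inverse polynomial in $d$. Then a synthesis estimator that uses one basis has noise sensitivity within $O(\log^2d)$ of the Bayes estimator, which exploits every dependency in $\boldsymbol\Omega$.

Nor can a larger synthesis dictionary represent these signals much more sparsely. If $N$ atoms give exact representations of mean sparsity $s$, then (7) and (11) imply $1+s\log(eN)\ge ck/L$.

*Proof.* In (5), use $\mathrm{mmse}(s)\le Ss^2$ for $s\le1$ and $\mathrm{mmse}(s)\le r$ for $s\ge1$. Since $\sigma_0<1$, Lemma 3 gives
$$\frac{k-r}6-1\le S\log\frac1{\sigma_0}+\frac r2.$$
Hence $k\le4r+6+6S\log(1/\sigma_0)\le LS$, where we used $S\ge r\ge1$.

For the upper bound, let $J'$ be an independent copy of $J$. Form $\mathbf T'$ from the rows in $J'$ and an orthonormal basis of their null space. This matrix is invertible, and
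$$\|\mathbf T'\mathbf x\|_0\le|J'\setminus\Lambda|+d-|J'|.$$
The right-hand side has expectation $k$, so some realization $\mathbf T$ satisfies $\mathrm E\|\mathbf T\mathbf x\|_0\le k$. Apply (7) with $\mathbf D=\mathbf T^{-1}$ and average over $\mathbf x$. The function $\phi$ is concave and increasing on $[0,d]$, and $\phi(k)\ge1$. Jensen's inequality completes the proof. ∎

The same number also limits recovery from linear measurements.

**Corollary 1.** *Let $J$ be admissible, and let $\boldsymbol\Phi\in\mathbb R^{m\times d}$ have rows of norm at most one. Suppose that for every $\nu>0$ some decoder of $\boldsymbol\Phi\mathbf x+\nu\mathbf n$, with independent $\mathbf n\sim N(0,\mathbf I)$, has error $\mathrm E\|\hat{\mathbf x}-\mathbf x\|_2^2\le K\nu^2$. Then*
$$K\ge\frac{\alpha^2}{8\log d}\left(\exp\Big\{\frac{k-r-9}{3m}\Big\}-1\right).$$

*Proof.* Take $\nu^2=\sigma_0^2/K$, and let $\mathbf y=\mathbf x+\sigma_0\mathbf e$ with fresh noise. Each entry of $\boldsymbol\Phi\mathbf x$ has second moment at most one, so $I(\mathbf x;\hat{\mathbf x})\le\frac m2\log(1+K/\sigma_0^2)$.

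Given $\hat{\mathbf x}$, the vector $\mathbf y-\hat{\mathbf x}$ is the output of a Gaussian channel with input $\mathbf x-\hat{\mathbf x}$. Hence $I(\mathbf x;\mathbf y|\hat{\mathbf x})\le K\nu^2/(2\sigma_0^2)=1/2$. Now combine $\mathcal I(\sigma_0)\le I(\mathbf x;\hat{\mathbf x})+I(\mathbf x;\mathbf y|\hat{\mathbf x})$ with Lemma 3. ∎

### B. Near-Optimality of Soft Thresholding

Theorem 1 concerns the worst noise level. At a given noise level, coefficients far below the noise should be discounted. We therefore define
$$k(\sigma)=\sum_jq_j\,\mathrm E\min\Big\{\frac{(\mathbf w_j^T\mathbf x)^2}{\sigma^2},1\Big\},$$
which increases to $k-r$ as $\sigma\to0$.

**Theorem 2.** *For every dictionary, every admissible $J$ and every $\sigma>0$,*
$$k(\sigma)\le(18+3B)\,\mathcal I(\sigma). \tag{12}$$

This bound has no logarithmic loss and involves neither $\alpha$ nor $A$. It also counts coefficients that are too weak to be detected individually. To capture these, we use one noisy copy of the signal to predict the signs of the analysis coefficients of a second copy.

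*Proof.* Let $\mathbf y'=\mathbf x+\sigma\mathbf e'$ with independent noise, and let $h(z)=1-2Q(z)$. Define
$$\xi_j=\mathrm{sign}(\mathbf w_j^T\mathbf y'),\qquad h_j=h(\mathbf w_j^T\mathbf x/\sigma),\qquad m_j=\mathrm E[h_j|\mathbf y].$$
Then $\mathrm E[\xi_j|J,\mathbf x,\mathbf y]=h_j$ and $|m_j|\le1$. Apply Lemma 2 with $Y=(\mathbf y,\mathbf y')$ and $f_j=-m_j\xi_j/2$.

The first term of (10) vanishes, because $h_j=0$ whenever $j\in J$. For the second term, note that $\mathrm Em_j\xi_j=\mathrm Em_jh_j=\mathrm Em_j^2$. Since $e^z-1\le z+z^2$ for $|z|\le1$, we get $\mathrm E(e^{f_j}-1)\le-\mathrm Em_j^2/4$. Therefore
$$\sum_jq_j\mathrm Em_j^2\le4I(J;\mathbf y,\mathbf y')\le4I(\mathbf x;\mathbf y,\mathbf y')\le8\,\mathcal I(\sigma). \tag{13}$$
The last step holds because $\mathbf y$ and $\mathbf y'$ are independent given $\mathbf x$.

Next let $\bar{\mathbf x}=\mathrm E[\mathbf x|\mathbf y]$. The function $h$ is $\sqrt{2/\pi}$-Lipschitz, and $m_j$ is the best mean-square predictor of $h_j$ from $\mathbf y$. Thus
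$$\mathrm Eh_j^2-\mathrm Em_j^2\le\mathrm E\big(h_j-h(\mathbf w_j^T\bar{\mathbf x}/\sigma)\big)^2\le\frac2{\pi\sigma^2}\,\mathrm E\big(\mathbf w_j^T(\mathbf x-\bar{\mathbf x})\big)^2.$$
Summing with weights $q_j$ and using (6) gives
$$\sum_jq_j(\mathrm Eh_j^2-\mathrm Em_j^2)\le\frac{2B}{\pi}\cdot\frac{\mathrm{mmse}(\sigma)}{\sigma^2}\le\frac{4B}\pi\,\mathcal I(\sigma). \tag{14}$$

Finally, $h$ is odd, increasing, and concave on $[0,\infty)$, with $h(1)^2>0.46$. Hence $h(z)^2\ge0.46\min\{z^2,1\}$. Adding (13) and (14) and dividing by $0.46$ proves (12). ∎

**Corollary 2.** *For every dictionary, every admissible $J$ and every $\sigma>0$,*
$$\mathrm{mmse}(\sigma)\ge\alpha^2\Big(\frac{k-r}{36+6B}-\frac r{\sigma^2}\Big).$$

*Proof.* A standard Gaussian $Z$ satisfies $\mathrm E\min\{Z^2,1\}>1/2$, so (4) gives $k(\alpha)\ge(k-r)/4$. Apply (12) at noise level $\alpha$, and then the upper bound in (6). ∎

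We can now compare thresholding with all other estimators.

**Theorem 3.** *Let $J$ be admissible, suppose $A>0$, and put $\Gamma=(2\log d+1)(18+3B)/A$. The error $R_{\rm T}(\sigma)=\mathrm E\|\hat{\mathbf x}_{\rm T}-\mathbf x\|_2^2$ satisfies*
$$R_{\rm T}(\sigma)\le\Gamma\sigma^2\Big(1+\int_\sigma^\infty\mathrm{mmse}(s)\frac{ds}{s^3}\Big). \tag{15}$$
*In particular:*

*(a) If some estimator has error at most $Ks^{2\theta}$ at every noise level $s\ge\sigma$, where $0\le\theta<1$, then*
$$R_{\rm T}(\sigma)\le\Gamma\Big(\sigma^2+\frac{K\sigma^{2\theta}}{2-2\theta}\Big).$$

*(b) If the same holds with $\theta=1$, and $\sigma\le\sqrt r$, then*
$$R_{\rm T}(\sigma)\le\Gamma\sigma^2\Big(\frac32+K\log\frac{\sqrt r}\sigma\Big).$$

*(c) If some estimator has error at most $\varepsilon r$ at one noise level $s$, then $R_{\rm T}(\sigma)\le\Gamma(\sigma^2+\varepsilon r)$ at $\sigma=\sqrt\varepsilon\,s$.*

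Since $\mathrm{tr}\,\mathbf G=d-r$, we have $B\ge1/2$ when $r\le d/2$, and then $\Gamma\le C(B/A)\log d$. Thresholding treats each coefficient separately and makes no attempt to infer one zero from others. For a well-conditioned $\mathbf G$, the theorem says that such inference can improve a power-law error bound only by logarithmic factors. The comparison is over a range of noise levels; we do not claim that the two errors are comparable at each single $\sigma$.

*Proof.* For each real $z$ and a standard Gaussian $Z$, the oracle inequality of [1] states that
$$\mathrm E\big(\eta(z+\sigma Z)-z\big)^2\le(2\log d+1)\big(\sigma^2/d+\min\{z^2,\sigma^2\}\big).$$
Let $\mathbf W$ have rows $\sqrt{q_j}\,\mathbf w_j^T$, so that $\mathbf G=\mathbf W^T\mathbf W$. Then $\hat{\mathbf x}_{\rm T}-\mathbf x=\mathbf W^\dagger\boldsymbol\delta$, where $\delta_j=\sqrt{q_j}\,(\eta(\mathbf w_j^T\mathbf y)-\mathbf w_j^T\mathbf x)$. Since $\|\mathbf W^\dagger\|^2=1/A$ and $\sum_jq_j\le d$,
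$$R_{\rm T}(\sigma)\le\frac{2\log d+1}A\,\sigma^2\big(1+k(\sigma)\big).$$
Theorem 2 and (5) now give (15). Part (a) follows by integration. Part (b) follows in the same way, using $\mathrm{mmse}(s)\le r$ for $s\ge\sqrt r$. Part (c) follows from (6). ∎

### C. Efficient Pursuit without Conditioning Assumptions

Theorem 3 is weak for ill-conditioned dictionaries, and the estimator of Theorem 1 is combinatorial. In the determinantal model, the convex program (9) avoids both restrictions, at the price of a slower rate.

**Theorem 4.** *In the determinantal model, for every dictionary and every $\sigma>0$,*
$$\mathrm E\|\hat{\mathbf x}_{\rm P}-\mathbf x\|_2^2\le\sigma^2+14\,\sigma\sqrt{r\,k\log(p+d)}.$$

The signal energy is $r$, so the relative error vanishes once $r/\sigma^2\gg k\log(p+d)$. This threshold is optimal up to the logarithm whenever $k\ge2r$, $B=O(1)$ and $\alpha^2\ge cr/k$. In that case Corollary 2 keeps the relative error of every estimator above a constant when $r/\sigma^2$ is a small multiple of $k$.

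*Proof.* We first show that $\mathbf x$ has a representation over $\boldsymbol\Psi$ with small $\ell_1$ norm.

Appending a row $\mathbf v^T$ to $\boldsymbol\Omega_J$ multiplies its Gram determinant by $\|\mathbf P_J\mathbf v\|_2^2$. The Cauchy–Binet formula therefore gives
$$1+\mathrm E\|\mathbf P_J\mathbf v\|_2^2=\frac{\det(\mathbf M+\mathbf v\mathbf v^T)}{\det\mathbf M}=1+\mathbf v^T\mathbf M^{-1}\mathbf v.$$
Hence $\mathrm E\mathbf x\mathbf x^T=\mathbf M^{-1}$ and $r=\mathrm{tr}\,\mathbf M^{-1}$. Differentiating $g$ in the proof of Lemma 1 gives $q_j=\lambda_j\mathbf w_j^T\mathbf M^{-1}\mathbf w_j$, so $\mathrm E(\mathbf w_j^T\mathbf x)^2=q_j/\lambda_j$.

The identity
$$\mathbf x=\mathbf M^{-1}\mathbf x+\sum_j\lambda_j(\mathbf w_j^T\mathbf x)\,\mathbf M^{-1}\mathbf w_j$$
defines a representation $\mathbf x=\boldsymbol\Psi\boldsymbol\gamma$, once the first term is expanded in the eigenbasis. If $\mu_i\le1$ are the eigenvalues of $\mathbf M^{-1}$, that term contributes at most $\sum_i\mu_i^{3/2}\le r$ to $\mathrm E\|\boldsymbol\gamma\|_1$.

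Put $\pi_j=\Pr\{j\notin\Lambda\}$. By Cauchy–Schwarz, $\mathrm E|\mathbf w_j^T\mathbf x|\le\sqrt{\pi_jq_j/\lambda_j}$. The second term therefore contributes at most
$$\sum_j\sqrt{\pi_jq_j}\,\sqrt{\lambda_j}\,\|\mathbf M^{-1}\mathbf w_j\|_2\le\sqrt{k-r}\,\sqrt{\mathrm{tr}\big(\mathbf M^{-2}(\mathbf M-\mathbf I)\big)}\le\sqrt{(k-r)r}.$$
Altogether, $\mathrm E\|\boldsymbol\gamma\|_1\le\sqrt{2rk}$.

The rest is the standard slow-rate argument for basis pursuit. Let $\mathcal K=\{\mathbf v:\|\boldsymbol\Psi^T\mathbf v\|_\infty\le t\}$ and $\hat{\mathbf v}=\mathbf y-\hat{\mathbf x}_{\rm P}$. The optimality conditions of (9) give $\hat{\mathbf v}\in\mathcal K$ and
$$\langle\hat{\mathbf v},\hat{\mathbf x}_{\rm P}\rangle=t\|\hat{\boldsymbol\gamma}\|_1\ge\langle\mathbf v,\hat{\mathbf x}_{\rm P}\rangle\qquad\text{for all }\mathbf v\in\mathcal K.$$
Let $\mathbf v_0=\sigma\mathbf e$ if $\sigma\mathbf e\in\mathcal K$, and $\mathbf v_0=0$ otherwise. The error $\boldsymbol\Delta=\hat{\mathbf x}_{\rm P}-\mathbf x=\sigma\mathbf e-\hat{\mathbf v}$ satisfies
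$$\begin{aligned}\|\boldsymbol\Delta\|_2^2&=\langle\sigma\mathbf e-\mathbf v_0,\boldsymbol\Delta\rangle+\langle\mathbf v_0-\hat{\mathbf v},\hat{\mathbf x}_{\rm P}\rangle+\langle\hat{\mathbf v}-\mathbf v_0,\mathbf x\rangle\\&\le\|\sigma\mathbf e-\mathbf v_0\|_2\|\boldsymbol\Delta\|_2+2t\|\boldsymbol\gamma\|_1.\end{aligned}$$
Thus $\|\boldsymbol\Delta\|_2^2\le\|\sigma\mathbf e-\mathbf v_0\|_2^2+4t\|\boldsymbol\gamma\|_1$.

A union bound gives $\Pr\{\sigma\mathbf e\notin\mathcal K\}\le(p+d)^{-2}$. Since $\mathrm E\|\mathbf e\|_2^4=d(d+2)\le(p+d)^2$, Cauchy–Schwarz gives $\mathrm E\|\sigma\mathbf e-\mathbf v_0\|_2^2\le\sigma^2$. The claim follows because $4\sqrt{12}<14$. ∎

### D. Discussion on the Properties of the Analysis Dictionary

The effective dimension can be read from the *signature* used in [5]. This is the fraction $f(n)$ of the $n$-subsets of rows that are independent. Consider the uniform model with $n=d-r$, and let $N_n=\binom pnf(n)$ be the number of independent $n$-sets. Pairs $(J,j)$ with $j\notin\Lambda$ correspond to independent $(n+1)$-sets with one marked row. Hence
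$$\mathrm E(p-\ell)=\frac{(n+1)N_{n+1}}{N_n}=(p-n)\frac{f(n+1)}{f(n)}. \tag{16}$$

The $q_j$ are all equal if the rows are in general position, or if the permutations preserving the dependencies act transitively on the rows. In these cases
$$k=r+n\Big(1-\frac np\Big)\frac{f(n+1)}{f(n)}. \tag{17}$$
Suppose also that $p\ge2d$, $r\le d/2$ and $\alpha\ge d^{-O(1)}$. By Theorem 1, $S$ is within a polylogarithmic factor of the oracle value $r$ if and only if $f(n+1)/f(n)$ is at most $r/d$ times a polylogarithmic factor. What matters is how steeply the signature falls at the co-rank.

The ROPP plays a smaller role. Almost surely $\Lambda$ is a function of $\mathbf x$, so
$$\mathcal I(\sigma)=I(\Lambda;\mathbf y)+\frac r2\log(1+\sigma^{-2}).$$
By lower semicontinuity, $I(\Lambda;\mathbf y)$ tends to the entropy $H(\Lambda)$ as $\sigma\to0$. Also, (2) gives $\Pr\{\Lambda=F\}\le\Pr\{J\subseteq F\}\le\exp\{-\sum_{j\notin F}q_j\}$ for every set $F$. Together with (5), these facts yield
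$$\int_0^\infty\Big(\mathrm{mmse}(\sigma)-\frac{r\sigma^2}{1+\sigma^2}\Big)\frac{d\sigma}{\sigma^3}=H(\Lambda)\ge k-r.$$
In the uniform model, this total excess over the oracle is fixed by the dependencies alone. The geometry of the rows only determines how it is spread across noise levels.

### E. The Three Dictionaries Revisited

We apply the results to the dictionaries of [5], in the uniform model with $p=2d$. The dictionary $\boldsymbol\Omega_{DIF}$ consists of the cyclic horizontal and vertical differences on a square image of side at least three. The dictionary $\boldsymbol\Omega_{MIX}$ is $\boldsymbol\Omega_{DIF}$ multiplied on the right by an invertible matrix, and $\boldsymbol\Omega_{RAND}$ is Gaussian. All rows are normalized.

**Corollary 3.** *In the uniform model:*

*(a) For $\boldsymbol\Omega_{DIF}$ and for every $\boldsymbol\Omega_{MIX}$, we have $k\le Cr$ and $S\le Cr\log(ed/r)$.*

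*(b) For $\boldsymbol\Omega_{RAND}$, each $r\le d/2$ and all large $d$, we have $S\ge cd$ with probability at least $0.99$ over the dictionary.*

*Proof.* (a) These dictionaries have the same independent sets, namely the forests of the toroidal grid. The grid is edge-transitive, so $q_j=n/p\le1/2$. A forest with $n=d-r$ edges has $r$ trees. If $r=1$ then $k=1$, so assume $r\ge2$.

Take a forest with $r-1$ trees and a non-isolated vertex $v$. There are at least $d-r+1=n+1$ choices of $v$. Delete the $b\ge1$ edges at $v$, so that its former neighbors lie in $b$ distinct trees. The ring of eight edges around $v$ is connected and meets all these trees. We can therefore add $b-1$ ring edges without creating a cycle.

The result is a forest with $r$ trees in which $v$ is isolated. It has at most $r$ isolated vertices, and it differs from the original forest only within twelve edges determined by $v$. Thus $(n+1)N_{n+1}\le2^{12}rN_n$. By (16), $k\le Cr$, and Theorem 1 applies.

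(b) The rows are almost surely in general position, so (17) gives $k-r\ge d/4$. The standard bounds on the norm and row lengths of a Gaussian matrix give $B\le C$ with probability tending to one.

For fixed $J$ and $j\notin J$, the variable $\|\mathbf P_J\mathbf w_j\|_2^2$ has the law of $\sum_{i\le r}Z_i^2/\sum_{i\le d}Z_i^2$, with independent standard Gaussians $Z_i$. For a small absolute $c$ and large $d$, it is below $cr/d$ with probability at most $0.001$. Markov's inequality, applied to the fraction of such pairs $(J,j)$, gives $\alpha^2\ge cr/d$ with probability at least $0.998$.

Now apply Corollary 2 with $\sigma^2=2r(36+6B)/(k-r)\le Cr/d$. It gives $\mathrm{mmse}(\sigma)\ge cr$, and hence $S\ge cd$. ∎

For small $r$, the gap between $\boldsymbol\Omega_{RAND}$ and the other two dictionaries is thus inherent, and no algorithm can close it. In contrast, $\boldsymbol\Omega_{DIF}$ and $\boldsymbol\Omega_{MIX}$ have the same optimal noise sensitivity up to a logarithm, whatever their ROPP constants.

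## V. Relation to Existing Results

The signal model, the ROPP and the three test dictionaries come from [5]. That work gives sufficient conditions for exact co-support recovery by one algorithm. Our results concern the denoising error, include bounds on all estimators, and do not use the guarantees of [5].

The closest lower bounds are those of Giryes, Plan and Vershynin [6]. Using packings built for each case, they prove exponential noise amplification in compressed sensing for $\boldsymbol\Omega_{RAND}$ with $r=1$ and for $\boldsymbol\Omega_{DIF}$ with $r=2$. Corollary 1 applies to every dictionary and every $r$. For Gaussian dictionaries, its exponent $(k-r)/m$ has the same order as theirs, with a weaker prefactor. Their bound for $\boldsymbol\Omega_{DIF}$ concerns worst-case images with long boundaries. Corollary 3 shows that uniformly drawn co-supports behave very differently.

Upper bounds for $\ell_1$ analysis recovery appear in [10]–[12], among others. They describe a particular convex program and do not limit other decoders.

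For difference operators on graphs, Fan and Guan [13] obtain minimax rates in terms of sparsity weighted by effective resistances. These are the edge probabilities of a random spanning tree, and our weights $q_j$ are their counterpart for general dictionaries. Passing to a random basis, as in the upper bound of Theorem 1, follows an idea used for matroids in [14] and for graph signals in [15].

Inequality (2) is a known consequence of log-concavity [7], [8], and Lemma 2 is a variational form of entropic independence [16]. What is new here, to our knowledge, is their use with the Gaussian channel in Lemma 3 and Theorem 2, and the resulting characterization of the analysis model.

Finally, Chandrasekaran, Meka and Stavropoulos [17] give a polynomial-time algorithm for sparse regression with an arbitrary design and a uniformly random support. They allow arbitrary coefficients of bounded signal energy, and their sample size grows like the fourth power of the sparsity. Theorem 4 treats redundant analysis dictionaries with a threshold linear in $k$, but requires determinantal co-supports and Gaussian coefficients. The formula $\mathrm E\mathbf P_J=\mathbf M^{-1}$ used in its proof is known [18].

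## VI. Conclusions

For Gaussian signals with admissible random co-supports, one number determines the noise sensitivity of any analysis dictionary, up to factors logarithmic in $d$ and $1/\alpha$. Linear dependencies help by lowering this number, and a single synthesis basis captures their benefit up to the same factors. For well-conditioned weighted frames, soft thresholding already attains the best power-law error bounds up to logarithms. Several questions remain open.

1. Can an error of $\sigma^2k$ times logarithms be reached in polynomial time for every redundant dictionary? Theorem 3 requires good conditioning, and Theorem 4 gives a slower rate in the determinantal model only.
2. Is there an equally explicit description of $\mathrm{mmse}(\sigma)$ at each individual noise level?
3. Does the comparison with a single synthesis basis extend from random co-supports to all signals of a given co-rank?

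## References

[1] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[2] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, 2001.

[3] M. Elad, P. Milanfar, and R. Rubinstein, "Analysis versus synthesis in signal priors," *Inverse Problems*, vol. 23, 2007.

[4] S. Nam, M. E. Davies, M. Elad, and R. Gribonval, "The cosparse analysis model and algorithms," *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[5] T. Peleg and M. Elad, "Performance guarantees of the thresholding algorithm for the co-sparse analysis model," arXiv:1203.2769, 2012.

[6] R. Giryes, Y. Plan, and R. Vershynin, "On the effective measure of dimension in the analysis cosparse model," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] N. Anari, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids," *Duke Math. J.*, vol. 170, 2021.

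[8] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, 2020.

[9] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

[11] M. Kabanava and H. Rauhut, "Analysis $\ell_1$-recovery with frames and Gaussian measurements," arXiv:1306.1356, 2013.

[12] M. Genzel, G. Kutyniok, and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?" arXiv:1710.04952, 2017.

[13] Z. Fan and L. Guan, "Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs," *Ann. Statist.*, vol. 46, 2018.

[14] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Programming*, vol. 82, 1998.

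[15] J. Sharpnack, A. Krishnamurthy, and A. Singh, "Detecting activations over graphs using spanning tree wavelet bases," in *Proc. AISTATS*, 2013.

[16] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, "Entropic independence: Optimal mixing of down-up random walks," in *Proc. STOC*, 2022.

[17] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[18] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in *Proc. NeurIPS*, 2020.
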